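# Minimum contrast inference in single-index models down to the bandwidth threshold (ln n)/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum contrast estimator of Li and Patilea (2017) applies, without trimming, to single-index models for a conditional mean or a conditional law. Its asymptotic normality was obtained for bandwidths between $n^{-1/3}$ and $n^{-1/4}$, with exponential moments for the covariates and four derivatives for the link. Under identification and rank conditions, we prove that it is asymptotically linear and normal, uniformly over bandwidths for which $nh/\ln n\to\infty$ and the smoothing bias is negligible. The covariates need one moment, the errors slightly more than two, and the link need only be Lipschitz. The index densities must be bounded and satisfy integrated continuity conditions, which allow jumps. The logarithm is sharp. For mean regression with independent Gaussian errors and a bounded, compactly supported design density, we find the limit law when $nh/\ln n\to c\in(0,\infty)$. In a simple example this law is non-Gaussian for every $c$. We also correct the asymptotic variance formula and justify half-sample confidence intervals above the threshold.

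*Keywords:* Conditional law, Kernel smoothing, Single-index assumption, Small bandwidth asymptotics, U-statistics

*2010 MSC:* 62G08, 62G20, 62F12

## 1. Introduction

Many regression methods combine a finite-dimensional parameter, which carries the interpretation, with an unknown function, which provides flexibility. The function is usually estimated by smoothing. It is then important to know for which amounts of smoothing, and for which laws of the data, inference on the parameter remains valid.

In a single-index model, the covariates act on the response through one linear combination. Kernel estimators of its coefficients are studied in [6, 9, 11, 21], among many others. Their theory keeps the bandwidth $h$ far above $1/n$. For instance, [21] requires $nh^2/\ln^2 n\to\infty$, together with a larger second bandwidth for the derivative of the link. Splines [12] and convexity constraints [13] give efficient estimators for bounded covariates, and series methods can accommodate unbounded ones [7]. The recent paper [23] measures the cost of smoothing for a Gaussian design and a link with six derivatives. Building on [14], Li and Patilea [16] proposed a contrast that needs no trimming and covers both the conditional mean and the conditional law. Their main theorem assumes $nh^{3+a}\to\infty$ for some $a>0$, exponential moments for the covariates, and four derivatives for the link and the index density.

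Much smaller bandwidths have been treated when the smoothing variable does not depend on the parameter; see [1, 3, 4]. The closest result is that of Cattaneo, Jansson and Nagasawa [4] for convex pairwise difference estimators. With one smoothing variable, these are asymptotically linear when $nh\to\infty$, and they stay asymptotically normal below that level. This theory does not cover an unknown index, because the parameter then lies inside the kernel and the criterion is not convex.

Here we locate the lower bandwidth threshold for the estimator of [16]. We prove asymptotic linearity, uniformly in the bandwidth, when $nh/\ln n\to\infty$ and the bias is negligible. We assume integrable covariates, a Lipschitz link, slightly more than two error moments, and bounded index densities with any positive order of $L^2$ smoothness, besides continuity, identification and rank conditions. In a Gaussian mean regression with a bounded, compactly supported design density, we then obtain a different limit law when $nh/\ln n\to c\in(0,\infty)$. An example shows that no condition of the form $nh\ge c\ln n$ guarantees asymptotic normality. In particular, the condition $nh\to\infty$ of [4] does not carry over. We do not study bandwidths with $nh=o(\ln n)$, and we make no claim of efficiency.

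Section 2 recalls the model and rewrites the contrast. Section 3 contains the two limit theorems, Section 4 deals with confidence intervals, and Section 5 gives two analytic illustrations. The assumptions and all proofs are collected in the Appendix.

## 2. The framework

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)\in\mathbb R^d\times\mathbb R^p$, where $p\ge2$. Write $X=(X_{(1)},\widetilde X^\top)^\top$. The parameter set is $\mathcal B=\{1\}\times\mathcal B'$. The model states that, for some $\beta_0\in\mathcal B$ and all $u$,
$$
\mathrm E(T_u\mid X)=m_u(Z),\qquad Z=X^\top\beta_0 . \tag{1}
$$
As in [16], two cases are considered.

* **(M) Mean.** Here $T_u$ is the $u$th component of $Y$, and $\mu_n=\mu$ is the uniform law on $\{1,\dots,d\}$.
* **(L) Law.** Here $T_u=\mathbf 1(Y\le u)$ for $u\in\mathbb R^d$, $\mu$ is the law of $Y$, and $\mu_n$ is the empirical law of $Y_1,\dots,Y_n$.

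Put $\varepsilon_u=T_u-m_u(Z)$. Let $f_\beta$ be the density of $X^\top\beta$, let $f=f_{\beta_0}$, and let $q_{u,\beta}(z)=\mathrm E(T_u\mid X^\top\beta=z)f_\beta(z)$. The last $p-1$ components of $\beta-\beta_0$ are denoted by $\delta$, and $\theta$ stands for the pair $(\beta,h)$.

Let $K$ be a symmetric kernel, $K_h=K(\cdot/h)/h$ and $\omega(x)=\exp(-\|x\|^2/2)$. Define
$$
g_{u,i}=T_{u,i}f_\beta(X_i^\top\beta)-q_{u,\beta}(X_i^\top\beta),\qquad
\widehat g_{u,i}=\frac1n\sum_{k=1}^n(T_{u,i}-T_{u,k})K_h\{(X_i-X_k)^\top\beta\}.
$$
The population and sample contrasts of [16] are
$$
Q(\beta)=\int \mathrm E\{g_{u,1}g_{u,2}\,\omega(X_1-X_2)\}\,d\mu(u),\qquad
\widehat Q_n(\theta)=\int\frac1{n^2}\sum_{i,j}\widehat g_{u,i}\widehat g_{u,j}\,\omega(X_i-X_j)\,d\mu_n(u).
$$

Both are squared norms. Let $\Lambda$ be the standard normal law on $\mathbb R^p$, and let $\mathbb H$ be the complex space $L^2(\Lambda)$, regarded as a real Hilbert space. The functions $\phi(x):v\mapsto e^{\mathrm i v^\top x}$ satisfy $\langle\phi(x),\phi(x')\rangle=\omega(x-x')$. By uniqueness of the Fourier transform, for integrable $g$,
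$$
\mathrm E\{g(X)\phi(X)\}=0\quad\Longleftrightarrow\quad g(X)=0\ \text{ a.s.} \tag{2}
$$
Set
$$
\kappa_\theta(x,x')=\{\phi(x)-\phi(x')\}K_h\{(x-x')^\top\beta\},\qquad
\widehat w_{i,\theta}=\frac1n\sum_{k=1}^n\kappa_\theta(X_i,X_k).
$$

**Lemma 1.** *Under Assumption 1, $Q(\beta)=\int\|G_u(\beta)\|^2d\mu(u)$ and $\widehat Q_n(\theta)=\int\|G_{n,u}(\theta)\|^2d\mu_n(u)$, where*
$$
G_u(\beta)=\mathrm E\{g_{u,1}\phi(X_1)\},\qquad G_{n,u}(\theta)=\frac1n\sum_{i=1}^nT_{u,i}\,\widehat w_{i,\theta}.
$$

Thus $G_{n,u}$ is linear in the responses, with weights that depend only on the covariates. Our proofs work with these weights and never use a Taylor expansion of the kernel in $\beta$.

## 3. Asymptotic behavior of the estimator

Let $\widehat\beta_h$ be any minimizer of $\widehat Q_n(\cdot,h)$ over $\mathcal B$, and let $\widehat\delta_h$ be the corresponding value of $\delta$. The bandwidth ranges over a deterministic interval $\mathcal H_n=[\underline h_n,\overline h_n]$. Define
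$$
\lambda_u(X)=f(Z)m_u'(Z)\{\widetilde X-\mathrm E(\widetilde X\mid Z)\},\qquad \nu_u(x)=\mathrm E\{\lambda_u(X)\omega(X-x)\},
$$
and
$$
J=\int\mathrm E\{\nu_u(X)\lambda_u(X)^\top\}\,d\mu(u),\qquad
\psi=\int\varepsilon_uf(Z)\,[\nu_u(X)-\mathrm E\{\nu_u(X)\mid Z\}]\,d\mu(u). \tag{3}
$$
Let $V=J^{-1}\mathrm E(\psi\psi^\top)J^{-1}$.

Assumption 1 in the Appendix asks for first moments, bounded index densities, a continuity condition, identification and a Lipschitz kernel. Assumption 2 adds a Lipschitz link, an $L^2\ln L$ error moment, a rank condition at an interior $\beta_0$, and $L^2$ smoothness of some order $\alpha\in(0,1)$ for the index densities. It also defines a bias exponent $\gamma$, equal to $\alpha$ in general and to 1 in smoother models.

**Proposition 2.** *Consider Model (1), in case (M) or (L), under Assumption 1. Suppose that $\overline h_n\to0$ and $\liminf n\underline h_n/\ln n>0$.*

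*(i) We have $\sup_{h\in\mathcal H_n}\|\widehat\delta_h\|=o_{\mathbb P}(1)$.*

*(ii) If also Assumption 2 holds and $n\overline h_n^{\,2+2\gamma}\to0$, then $\sup_{h\in\mathcal H_n}\|\widehat\delta_h\|=O_{\mathbb P}(n^{-1/2})$.*

*(iii) If, in addition to the conditions of (ii), $n\underline h_n/\ln n\to\infty$, then*
$$
\sup_{h\in\mathcal H_n}\Big\|\sqrt n\,\widehat\delta_h-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_i\Big\|=o_{\mathbb P}(1). \tag{4}
$$
*Hence $\sqrt n\,\widehat\delta_{\widehat h}\rightsquigarrow\mathcal N_{p-1}(0,V)$ for every data-driven bandwidth $\widehat h$ with $\Pr(\widehat h\in\mathcal H_n)\to1$.*

Table 1 compares the conditions with those of [16, Proposition 2]. For kernels with a finite second moment, the assumptions of [16] imply ours with $\gamma=1$, as is checked in the Appendix.

Table 1: Main conditions for asymptotic normality.

| | Li and Patilea [16] | Proposition 2 |
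|---|---|---|
| Lower bound on $h$ | $nh^{3+a}\to\infty$ | $nh/\ln n\to\infty$ |
| Upper bound on $h$ | $nh^4\to0$ | $nh^{2+2\gamma}\to0$ |
| Choice of $h$ | deterministic | any rule with values in $\mathcal H_n$ |
| Covariates | exponential moment | first moment |
| Moments in case (M) | order $4+\rho$ for $Y$ | $L^2\ln L$ for the error |
| Link | four derivatives | Lipschitz |
| Smoothness of index density | four derivatives | any order $\alpha>0$ in $L^2$ |
| Smoothness of the moments of $\widetilde X$ given $Z$ | four derivatives | no separate condition |

Since $\gamma>0$, the range $[(\ln n)^2/n,\,n^{-1/2}]$ is admissible whatever the value of $\alpha$. The uniformity in (4) also covers the rule used in the simulations of [16], which minimizes the contrast jointly in $\beta$ and $h$, provided that the candidate bandwidths lie in $\mathcal H_n$.

The matrix $J$ is that of [16], but $V$ is different. In the accepted manuscript of [16], the middle matrix carries a factor 4, and the centering term $\mathrm E\{\nu_u(X)\mid Z\}$ in (3) is absent. For scalar homoscedastic mean regression, the variance printed there is therefore at least $4V$, and Proposition 2 corrects it. The centering reflects the estimation of the link. An analogous effect was noted in [1] for a partially linear model.

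We now turn to the threshold itself. Put
$$
\phi^c=\phi(X)-\mathrm E\{\phi(X)\mid Z\},\qquad w(X)=f(Z)\phi^c,\qquad D_ut=-\mathrm E\{m_u'(Z)\,\widetilde X^\top t\;w(X)\},\quad t\in\mathbb R^{p-1}.
$$
Then $D_ut=-\mathrm E\{\lambda_u(X)^\top t\,\phi(X)\}$. With a star denoting the adjoint,
$$
J=\int D_u^*D_u\,d\mu(u),\qquad \psi=-\int\varepsilon_uD_u^*w(X)\,d\mu(u). \tag{5}
$$
In case (M) with $d=1$ we drop the index $u$. For an error variance $\sigma^2$ and $R_K=\int K^2$, define the covariance operators
$$
S=\sigma^2\mathrm E\{f^2(Z)\,\phi^c\otimes\phi^c\},\qquad \Gamma=2\sigma^2R_K\,\mathrm E\{f(Z)\,\phi^c\otimes\phi^c\}.
$$
Let $W$ be a centered Gaussian element of $\mathbb H$ with covariance $S$, and let $P$ be the orthogonal projection on the range of $D$.

**Proposition 3.** *Consider case (M) with $d=1$, under Assumptions 1 and 2. Suppose that $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $X$, and that $X$ has a bounded density with bounded support. Let $h$ be deterministic with $nh/\ln n\to c\in(0,\infty)$, and define the ellipsoid*
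$$
\mathcal C=\{\Gamma^{1/2}a:\|a\|\le r\},\qquad r=\{(p-1)/c\}^{1/2}.
$$
*Then*
$$
\sqrt n\,\widehat\delta_h\rightsquigarrow\tau(W)=\arg\min_{t\in\mathbb R^{p-1}}\operatorname{dist}(W+Dt,\mathcal C), \tag{6}
$$
*and this minimizer is almost surely unique. The law of $\tau(W)$ is not Gaussian if*
$$
\langle\Gamma b,(I-P)Sb\rangle\ne0\quad\text{for some $b$ in the range of $D$.} \tag{7}
$$

Condition (7) does not involve $c$. It is verified in Section 5.2 for a linear link and a uniform design.

The origin of the logarithm can be described as follows. At each $\beta$, the vector $\sqrt n\,G_n$ contains a noise term of size $(nh)^{-1/2}$, which decorrelates when $\beta$ moves by much more than $h$. A neighborhood of radius $n^{-1/2}$ therefore contains about $n^{(p-1)/2}$ nearly independent copies of this noise. At the threshold they fill the ellipsoid $\mathcal C$, as normalized Gaussian samples do in [8], and the minimization selects the most favorable one.

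## 4. Confidence intervals

The resampling method of [16] perturbs the outer sums in $\widehat Q_n$, whereas the centering in (3) comes from the inner sums. We use instead half-sampling, a classical device; see, e.g., [22]. It requires no estimate of a derivative.

1. Draw independent Bernoulli variables $\xi_1,\dots,\xi_n$ with parameter $1/2$, independently of the data.
2. Compute the estimator $\widehat\beta^*$ from the observations with $\xi_i=1$, keeping the bandwidth $\widehat h$.
3. Repeat, and use the quantiles of the components of $\widehat\beta^*-\widehat\beta_{\widehat h}$ for those of $\widehat\beta_{\widehat h}-\beta_0$.

**Proposition 4.** *Under the conditions of Proposition 2(iii), let $\Pr(\widehat h\in\mathcal H_n)\to1$. Given the data, the law of the last $p-1$ components of $\sqrt n(\widehat\beta^*-\widehat\beta_{\widehat h})$ converges weakly to $\mathcal N_{p-1}(0,V)$, in probability.*

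The resulting interval has the nominal asymptotic level for each component whose asymptotic variance is positive.

## 5. Illustrations

### 5.1. Rough and heavy-tailed designs

Suppose that $X$ and $T_u$ are integrable and that the links are $L$-Lipschitz. Suppose also that $X_{(1)}$ has a conditional density $f(\cdot\mid\widetilde X)$ whose total variation on $\mathbb R$ has finite mean $v_0$. Then $f_\beta\le v_0$ and $\int|f_\beta(z+t)-f_\beta(z)|dz\le v_0|t|$. Hence Assumption 2.3 holds with $\alpha=1/2$.

The $L^1$ modulus of continuity of $q_{u,\beta}$ is at most the mean modulus of $x_1\mapsto\mathrm E(T_u\mid X_{(1)}=x_1,\widetilde X)f(x_1\mid\widetilde X)$, which is free of $\beta$. This bound tends to zero by dominated convergence in case (M), and it is at most $(L+v_0)|t|$ in case (L). So Assumption 1.2 holds too.

The components of $\widetilde X$ may be discrete or have infinite variance, and the densities may jump. Under the remaining assumptions, (4) holds for $(\ln n)/n\ll h\ll n^{-1/3}$.

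### 5.2. A non-Gaussian limit

Let $X$ be uniform on $[0,1]^2$, let $\mathcal B'=[-1,1]$, and let $Y=X_{(1)}+\varepsilon$ with an independent normal error. Thus $\beta_0=(1,0)^\top$, and Section 5.1 applies. For $\beta\neq\beta_0$, the variable $X_{(1)}$ is not a function of $X^\top\beta$, so $Q(\beta)>0$ by (2). The rank condition holds because $\lambda(X)=X_{(2)}-1/2$.

Here $f(Z)=1$, so $\Gamma=2R_KS$. Identify $D$ with the vector $-\mathrm E\{\lambda(X)\phi(X)\}$. With $b=D$, the quantity in (7) is $2R_K\|(I-P)SD\|^2$. If it vanished, we would have $SD=\vartheta D$ for a scalar $\vartheta$, and (2) would give $\sigma^2\langle D,\phi^c\rangle=-\vartheta\lambda(X)$ almost surely. But
$$
\langle D,\phi^c\rangle=-\int_0^1e^{-(X_{(1)}-y)^2/2}dy\int_0^1(y-\tfrac12)e^{-(X_{(2)}-y)^2/2}dy .
$$
The first factor is not constant and the second is not identically zero, so the product is not a function of $X_{(2)}$ alone. Hence (7) holds. For every $c\in(0,\infty)$, the estimator with $h=c(\ln n)/n$ is $\sqrt n$-consistent and has a non-Gaussian limit.

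## 6. Appendix

**Assumption 1.**

1. *The set $\mathcal B'$ is compact and $\mathrm E\|X\|<\infty$. In case (M), $\mathrm E\|Y\|<\infty$.*
2. *We have $\sup_{\beta\in\mathcal B}\sup_zf_\beta(z)<\infty$ and*
$$
\lim_{t\to0}\sup_{u,\beta}\int\{|f_\beta(z+t)-f_\beta(z)|+|q_{u,\beta}(z+t)-q_{u,\beta}(z)|\}f_\beta(z)\,dz=0 .
$$
3. *$Q(\beta)>0$ for every $\beta\in\mathcal B\setminus\{\beta_0\}$.*
4. *$K$ is a symmetric Lipschitz probability density with $\int s^2K(s)ds<\infty$.*

Let $\bar\varepsilon=\|Y-\mathrm E(Y\mid X)\|$ in case (M) and $\bar\varepsilon=1$ in case (L).

**Assumption 2.**

1. *The last $p-1$ components of $\beta_0$ form an interior point of $\mathcal B'$.*
2. *The functions $m_u$ are Lipschitz on $\mathbb R$ with a common constant $L$, and $\mathrm E\{\bar\varepsilon^2\ln(2+\bar\varepsilon)\}<\infty$.*
3. *For some $\alpha\in(0,1)$ and $C$, we have $\int\{f_\beta(z+t)-f_\beta(z)\}^2dz\le C|t|^{2\alpha}$ for all $t$ and all $\beta\in\mathcal B$ near $\beta_0$.*
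4. *For every $t\ne0$, $\int\mathrm E|\lambda_u(X)^\top t|\,d\mu(u)>0$.*

*Set $\gamma=1$ if the functions $m_u'$, and the densities $f_\beta$ for $\beta$ near $\beta_0$, are Lipschitz with a common constant. Otherwise set $\gamma=\alpha$.*

By (2) and (5), Assumption 2.4 says that $J$ is positive definite.

Let us compare with [16], for a kernel with a finite second moment. Conditions 1.2–1.5, 2.1, 2.2, 2.6 and 2.8 of that paper give our Assumption 1, the interior point, the error moment and the rank condition. Its condition 2.4 bounds $m_u'$ and $m_u''$. In case (L) the bounds are uniform in $u$ by the Landau–Kolmogorov inequality, since $0\le m_u\le1$ and the fourth derivatives have a common Lipschitz constant. Its conditions 2.4 and 2.7 make $f_\beta$ uniformly Lipschitz near $\beta_0$. This gives $\alpha=1/2$ and $\gamma=1$.

### 6.1. Proofs

Constants $C$ do not depend on $n$, $u$ or $\theta$, and outer probabilities are used where needed. Put $\rho_n=(\ln n/n)^{1/2}$ and
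$$
w_\theta(x)=\mathrm E\kappa_\theta(x,X),\qquad\Delta_{i,\theta}=\widehat w_{i,\theta}-w_\theta(X_i),\qquad\|F\|_n^2=\int\|F_u\|^2d\mu_n(u).
$$
Since the index densities are bounded, $\|w_\theta\|+\|w\|\le C$ and $\mathrm E\|\kappa_\theta(x,X)\|^2\le C/h$. We use three standard inequalities, in which $q\ge2$.

* **(T1)** For independent centered Hilbert-valued $\zeta_i$ with $\|\zeta_i\|\le b$ and $\sum\mathrm E\|\zeta_i\|^2\le v$, the $L^q$ norm of $\sum\zeta_i$ is at most $C(\sqrt{qv}+qb)$ [19, Theorem 4.1].
* **(T2)** For fixed vectors $b_i$, and independent random signs or standard normal variables $r_i$, the $L^q$ norm of $\sum r_ib_i$ is at most $C(q\sum\|b_i\|^2)^{1/2}$ [15, Chapters 3–4].
* **(T3)** If a function of $n$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by more than $x$ with probability at most $2\exp\{-2x^2/(nb^2)\}$ [17].

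With $q=\ln n$, the bounds (T1) and (T2) persist, up to a constant, for the maximum of $n^C$ sums.

Let $\Theta_n=\mathcal B\times\mathcal H_n$. Since $\underline h_n\ge1/n$ eventually, on $\Theta_n$ we have $\|\kappa_\theta\|\le Cn$ and
$$
\|\kappa_\theta(x,x')-\kappa_{\theta'}(x,x')\|\le Cn^3(1+\|x\|+\|x'\|)\|\theta-\theta'\|. \tag{8}
$$
Fix an $n^{-10}$-net of $\Theta_n$ with at most $n^C$ points, called *the net*. As $\mathrm E\|X\|<\infty$, we have $\max_i\|X_i\|\le n$ with probability tending to one. By (8), moving $\theta$ to the nearest net point changes each sum below by $o_{\mathbb P}(1/n)$, uniformly. Suprema may thus be taken over the net.

In case (L) the integration points $u=Y_l$ are random. By *leaving out* we mean removing the terms that contain observation $l$ and conditioning on that observation, so that $u$ becomes fixed.

The proofs of the propositions rely on Lemmas 5–7, given at the end.

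**Proof of Lemma 1.** Use $\omega(X_i-X_j)=\langle\phi(X_i),\phi(X_j)\rangle$. This gives the formula for $Q$, and that for $\widehat Q_n$ with $G_{n,u}=n^{-1}\sum_i\widehat g_{u,i}\phi(X_i)$. Then exchange $i$ and $k$ in the terms containing $T_{u,k}$. ■

**Proof of Proposition 2.** *(i)* Let $\bar G_u(\theta)=\mathrm E\{T_uw_\theta(X)\}$. We first show that
$$
\sup_{\theta\in\Theta_n}\ \max_{u\in\operatorname{supp}\mu_n}\|G_{n,u}(\theta)-\bar G_u(\theta)\|=o_{\mathbb P}(1). \tag{9}
$$
Suppose that $T_u$ is bounded. Then $n^{-1}\sum T_{u,i}\Delta_{i,\theta}$ is uniformly $o_{\mathbb P}(1)$, by the Cauchy–Schwarz inequality and Lemma 5. Also $n^{-1}\sum T_{u,i}w_\theta(X_i)-\bar G_u(\theta)$ is uniformly $O_{\mathbb P}(\rho_n)$ by (T1), since leaving out costs $O(1/n)$. In case (M), truncating $Y$ at level $M$ changes $G_{n,u}$ by at most $Cn^{-1}\sum\|Y_i\|\mathbf 1(\|Y_i\|>M)$ on the event $\mathcal E_n$ of Lemma 5. It changes $\bar G_u$ by at most the mean of this bound. Letting $M\to\infty$ proves (9).

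Next,
$$
\bar G_u(\theta)=\mathrm E\big[\phi(X)\{T_u\,(K_h*f_\beta)(X^\top\beta)-(K_h*q_{u,\beta})(X^\top\beta)\}\big].
$$
The integral in Assumption 1.2 is bounded uniformly in $t$. That assumption, dominated convergence and the same truncation show that $\bar G_u(\beta,h)\to G_u(\beta)$ as $h\to0$, uniformly in $(u,\beta)$. For fixed $h$, the maps $\beta\mapsto\bar G_u(\beta,h)$ are bounded and equicontinuous: they are uniformly Lipschitz in case (L), and continuous and finite in number in case (M). The maps $G_u$ are therefore bounded and equicontinuous.

It follows that $Q$ is continuous and, by the law of large numbers and compactness, that $\|G(\beta)\|_n^2\to Q(\beta)$ uniformly in probability. With (9), this gives $\sup_{\Theta_n}|\widehat Q_n(\theta)-Q(\beta)|=o_{\mathbb P}(1)$. Since $Q(\beta_0)=0$, Assumption 1.3 yields (i).

*(ii)* We follow the usual minimum distance argument [18]. By (i), there is $\eta_n\to0$, with $\eta_n\ge n^{-1/3}$, such that $\sup_h\|\widehat\delta_h\|\le\eta_n$ with probability tending to one. Let $W_{n,u}=n^{-1/2}\sum\varepsilon_{u,i}w(X_i)$. Then $\mathrm E\|W_n\|_n^2=O(1)$, by leaving out in case (L). Moreover $J_n=\int D_u^*D_u\,d\mu_n\to J$ in probability.

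Put $\widehat t_h=\sqrt n\,\widehat\delta_h$. By Lemma 7, for some $c_1>0$ and uniformly in $h$,
$$
\{c_1-o_{\mathbb P}(1)\}\|\widehat t_h\|-O_{\mathbb P}(1)\le\sqrt n\|G_n(\widehat\beta_h,h)\|_n\le\sqrt n\|G_n(\beta_0,h)\|_n=O_{\mathbb P}(1).
$$

*(iii)* The term $U_n$ in Lemma 7 is now negligible. Hence $\sqrt n\|G_n(\theta)\|_n=\|W_n+Dt\|_n+o_{\mathbb P}(1)$, uniformly in $h$ and in bounded $t=\sqrt n\,\delta$. Let $t_n=-J_n^{-1}\int D_u^*W_{n,u}\,d\mu_n$, which is $O_{\mathbb P}(1)$. Then
$$
\|W_n+Dt\|_n^2=\|W_n+Dt_n\|_n^2+(t-t_n)^\top J_n(t-t_n).
$$
By Assumption 2.1, $t_n$ corresponds to a point of $\mathcal B$ with probability tending to one. Comparing the contrast at $\widehat t_h$ and at $t_n$ gives $\sup_h\|\widehat t_h-t_n\|=o_{\mathbb P}(1)$.

In case (L), it remains to replace $\mu_n$ by $\mu$. The variables $k_i(u)=\varepsilon_{u,i}D_u^*w(X_i)$ are bounded and centered for each $u$, and
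$$
\int D_u^*W_{n,u}\,d(\mu_n-\mu)=n^{-3/2}\sum_{i,l}\Big\{k_i(Y_l)-\int k_i\,d\mu\Big\}.
$$
The diagonal is $O(n^{-1/2})$. The other terms are centered in each of their two arguments, so their total has second moment $O(1/n)$. Now (5) gives (4), and the central limit theorem gives the last assertion. ■

**Proof of Proposition 3.** Proposition 2(ii) and Lemma 7 apply. Write $U_n(t)$ for the noise term of Lemma 7 at $\delta=t/\sqrt n$. Then $\widehat t=\sqrt n\,\widehat\delta_h=O_{\mathbb P}(1)$ and, uniformly for bounded $t$,
$$
\sqrt n\,G_n(\theta)=W_n+Dt+U_n(t)+o_{\mathbb P}(1). \tag{10}
$$

*Step 1: covariances.* Given the covariates, $\Xi(t)=\sqrt{nh}\,U_n(t)$ is a centered Gaussian process. Let $A$ be a fixed bounded operator, and evaluate $\kappa_\theta$ at $(X_1,X_2)$. By Lemma 5, with probability tending to one and uniformly in $t,t'$,
$$
\mathrm E\{\langle A\Xi(t),\Xi(t')\rangle\mid X_1,\dots,X_n\}=\sigma^2h\,\mathrm E\langle A\kappa_\theta,\kappa_{\theta'}\rangle+O(n^{-1/3}). \tag{11}
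$$
Uniformly for bounded $t,t'$, we claim that

* (a) $\sigma^2h\,\mathrm E\langle A\kappa_\theta,\kappa_\theta\rangle\to\operatorname{tr}(A\Gamma)$;
* (b) $h\,\mathrm E(\|\kappa_\theta\|\,\|\kappa_{\theta'}\|)\le Ch/\|\beta-\beta'\|$;
* (c) $h\,\mathrm E\|\kappa_\theta-\kappa_{\theta'}\|^2\le C\|\beta-\beta'\|/h$.

For (a), integrate against the bounded density of $(Z,\widetilde X)$ and substitute $z_2=z_1+(\widetilde x_1-\widetilde x_2)^\top\delta-hs$. Translations are continuous in $L^1$ and $\phi$ is uniformly continuous. The limit is thus
$$
\sigma^2R_K\int\mathrm E[\langle A\{\phi(X_1)-\phi(X_2)\},\phi(X_1)-\phi(X_2)\rangle\mid Z_1=Z_2=z]\,f^2(z)\,dz=\operatorname{tr}(A\Gamma).
$$
For (b), note that $X_1-X_2$ has a bounded density with bounded support. Its scalar products with $\beta$ and $\beta'$ therefore have a joint density bounded by $C/\|\beta-\beta'\|$. For (c), multiply the bounds $\|\kappa_\theta-\kappa_{\theta'}\|\le C\|\beta-\beta'\|/h^2$ and $\mathrm E\|\kappa_\theta-\kappa_{\theta'}\|\le C$.

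*Step 2: the noise fills the ellipsoid.* We show that, for every $M$,
$$
\sup_{\|t\|\le M}\operatorname{dist}\{U_n(t),\mathcal C\}=o_{\mathbb P}(1), \tag{12}
$$
$$
\sup_{\|t\|\le M,\ v\in\mathcal C}\ \inf_{\|t'\|\le M+1}\{\|t'-t\|+\|U_n(t')-v\|\}=o_{\mathbb P}(1). \tag{13}
$$
Let $\Pi$ be the projection on finitely many leading eigenvectors of $\Gamma$ with positive eigenvalues. We condition on covariates for which (11) holds for the finitely many operators needed. By (T2) and (a), the mean of $\sup_{\|t\|\le M+1}\|(I-\Pi)U_n(t)\|^2$ is at most $C\operatorname{tr}\{(I-\Pi)\Gamma\}+o(1)$. Both this trace and $\sup_{v\in\mathcal C}\|(I-\Pi)v\|$ can be made arbitrarily small. It is thus enough to prove (12) and (13) for $\Pi U_n$ and $\Pi\mathcal C$. By (a), the covariance of $\Gamma^{-1/2}\Pi\Xi(t)$ tends to the identity on the range of $\Pi$, uniformly in $t$.

Let $0<\iota<1/4$. For (12), take a grid of values of $t$ with mesh $n^{-1/2-\iota}$. By (c), (11) and (T2), moving $t$ to the grid changes $U_n(t)$ by $o_{\mathbb P}(1)$, uniformly. The grid has $O(n^{(p-1)(1/2+\iota)})$ points, and at each of them
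$$
\Pr\{\|\Gamma^{-1/2}\Pi\Xi(t)\|^2>(p-1)(1+3\iota)\ln n\}\le n^{-(p-1)(1+3\iota)/2+o(1)} .
$$
By the union bound, $\|\Gamma^{-1/2}\Pi U_n(t)\|^2\le r^2(1+4\iota)$ on the whole grid, with probability tending to one. Since $\iota$ is arbitrary, (12) follows.

For (13), by compactness it suffices to consider a fixed $t$, a fixed small ball around it, and a fixed $v$ in the range of $\Pi$ with $\|\Gamma^{-1/2}v\|<r$. Choose points $t_j$ in the ball, at mutual distances at least $n^{\iota-1/2}$, whose number is of order $n^{(p-1)(1/2-\iota)}$. Let
$$
A_j=\{\|\Pi\Xi(t_j)-\sqrt{nh}\,v\|\le1\}.
$$
The Gaussian density gives $\Pr(A_j)=n^{-c\|\Gamma^{-1/2}v\|^2/2+o(1)}$, uniformly in $j$. As $cr^2=p-1$, we have $\sum_j\Pr(A_j)\to\infty$ for $\iota$ small enough.

For $j\ne k$, the cross-covariance of $\Pi\Xi(t_j)$ and $\Pi\Xi(t_k)$ is $O(n^{-\iota}\ln n)$, by (b) and (11). At points of norm $O(\sqrt{\ln n})$, the ratio of their joint density to the product of their marginal densities is then $\exp\{O(n^{-\iota}\ln^2n)\}$. Hence $\Pr(A_j\cap A_k)=\{1+o(1)\}\Pr(A_j)\Pr(A_k)$, uniformly. By Chebyshev's inequality, some $A_j$ occurs with probability tending to one. This proves (13).

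*Step 3: uniqueness.* A vector $y$ lies in the range of $\Gamma^{1/2}$ if and only if $\langle a,y\rangle^2\le C_y\langle a,\Gamma a\rangle$ for all $a$ and some finite $C_y$. By the Cauchy–Schwarz inequality, that range contains the range of $D$.

Almost surely, it does not contain $W$. Indeed, by (2), the variables $\langle a,\phi^c\rangle$ are dense among the square integrable $g(X)$ with $\mathrm E(g\mid Z)=0$. Choose $\eta>0$ with $\Pr\{f(Z)\ge\eta\}>0$. As $X$ has a density, those $g$ that vanish on $\{f(Z)<\eta\}$ form an infinite-dimensional space. On it, $\mathrm E(f^2g^2)$ and $\mathrm E(fg^2)$ are both equivalent to $\mathrm Eg^2$. Approximating $k$ orthonormal elements gives a $k$-dimensional subspace of $\mathbb H$ on which $\langle a,Sa\rangle\ge c_2\langle a,\Gamma a\rangle>0$ for $a\neq0$, with $c_2>0$ independent of $k$. The supremum of $\langle a,W\rangle^2/\langle a,\Gamma a\rangle$ is therefore at least $c_2$ times a $\chi^2_k$ variable, for every $k$. So it is almost surely infinite.

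Let $\varrho=W+Dt+v$ be the unique point of smallest norm in the closed convex set $W+\operatorname{range}(D)+\mathcal C$. By the above, $\varrho\ne0$ almost surely. The operators $S$ and $\Gamma$ have the same null space, so $\varrho$ is orthogonal to it, and $\Gamma\varrho\ne0$. Any optimal $v$ minimizes $\langle\varrho,\cdot\rangle$ over $\mathcal C$, so $v=-r\Gamma\varrho/\|\Gamma^{1/2}\varrho\|$. Thus $v=v(W)$ is unique. Since $D$ is injective, so is $t=\tau(W)$.

*Step 4: convergence.* Let $\Psi(t,y)=\operatorname{dist}(y+Dt,\mathcal C)$. Its minimizers in $t$ have norm at most $C(1+\|y\|)$. By (10), (12), (13) and the symmetry of $\mathcal C$,
$$
\Psi(\widehat t,W_n)\le\sqrt n\|G_n(\widehat\beta_h,h)\|+o_{\mathbb P}(1)\le\min_t\Psi(t,W_n)+o_{\mathbb P}(1).
$$
The central limit theorem in $\mathbb H$ gives $W_n\rightsquigarrow W$, so $(\widehat t,W_n)$ is tight. Both $\Psi$ and $\min_t\Psi(t,\cdot)$ are continuous. In any subsequential limit $(t^*,W)$, the point $t^*$ therefore minimizes $\Psi(\cdot,W)$. Step 3 gives (6).

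*Step 5: the limit is not Gaussian.* Take $b$ as in (7), and put $F=-\langle b,D\tau(W)\rangle$. This variable is symmetric. Since $\varrho$ is orthogonal to the range of $D$, we have $F=\langle b,W\rangle+\langle b,v(W)\rangle$. The Cameron–Martin formula yields
$$
\mathrm Ee^{sF}=e^{s^2\langle b,Sb\rangle/2}\,\mathrm E\exp\{s\langle b,v(W+sSb)\rangle\}.
$$
The vector $v(y)$ minimizes $\|(I-P)(y+v)\|^2$ over $\mathcal C$. Expanding this square, with $b_1=(I-P)Sb$ and $s>0$, gives
$$
\langle b_1,v(W+sSb)\rangle\le\min_{v\in\mathcal C}\langle b_1,v\rangle+C(1+\|W\|)/s .
$$
The minimum is attained only at $v_*=-r\Gamma b_1/\|\Gamma^{1/2}b_1\|$, and $\langle b,v_*\rangle\ne0$ by (7). As $\mathcal C$ is compact, $v(W+sSb)$ is arbitrarily close to $v_*$ on the event $\{1+\|W\|\le\eta s\}$ when $\eta$ is small. The complement has probability $O(e^{-c_\eta s^2})$ for some $c_\eta>0$, and the integrand is at most $e^{Cs}$. Hence
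$$
\ln\mathrm Ee^{sF}=s^2\langle b,Sb\rangle/2+s\langle b,v_*\rangle+o(s),\qquad s\to\infty .
$$
For a symmetric Gaussian variable the left side is a multiple of $s^2$. So $F$ is not Gaussian, and neither is $\tau(W)$. ■

**Proof of Proposition 4.** Let $N=\sum\xi_i$, so that $N/n\to1/2$ almost surely. Given the $\xi_i$, the selected observations form a random sample of size $N$, for which $\mathcal H_n$ satisfies the conditions of Proposition 2(iii). The uniformity in (4) allows the use of $\widehat h$ in both samples. The vector in the statement therefore equals
$$
J^{-1}n^{-1/2}\sum_i(2\xi_i-1)\psi_i+o_{\mathbb P}(1).
$$
By Markov's inequality, the remainder is also negligible given the data, in probability. The $\psi_i$ are centered with finite variance, so the conditional multiplier central limit theorem [20, Lemma 2.9.5] shows that the leading term converges conditionally to $\mathcal N_{p-1}(0,V)$. ■

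The first lemma controls averages of the squared errors of the weights. Its main term contains no logarithm, which is why the threshold is $\ln n$ rather than $\ln^2n$.

**Lemma 5.** *Under the conditions of Proposition 2(i), there are events $\mathcal E_n$, determined by the covariates, with $\Pr(\mathcal E_n)\to1$, on which $\max_i\|X_i\|\le n$ and $\sup_{i,\theta}\|\widehat w_{i,\theta}\|\le C$. Let $a_i=a(Y_i,X_i)\in[0,1]$, where $a$ may depend on $n$, and let $A$ be an operator of norm at most 1. On $\mathcal E_n$, outside an event of probability $O(n^{-2})$,*
$$
\sup_{\theta,\theta'\in\Theta_n}\Big|\frac1n\sum_ia_i\langle A\Delta_{i,\theta},\Delta_{i,\theta'}\rangle-\frac1n\mathrm E\{a_1\langle A\kappa_\theta(X_1,X_2),\kappa_{\theta'}(X_1,X_2)\rangle\}\Big|\le C\rho_n .
$$
*In particular, for $A=I$, $\ \sup_\theta n^{-1}\sum_ia_i\|\Delta_{i,\theta}\|^2\le C\,\mathrm E(a_1)/(n\underline h_n)+C\rho_n$ on the same event.*

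**Proof of Lemma 5.** Let $\mathcal G_\theta$ be the set of samples for which
$$
\max_i\frac1n\sum_kK_h\{(X_i-X_k)^\top\beta\}\le C_0 .
$$
The summands are at most $C/h$. Given $X_i$, those with $k\ne i$ are independent and have bounded means. Since $nh/\ln n$ is bounded below, Bernstein's inequality makes $\Pr(\mathcal G_\theta^c)$ smaller than any prescribed negative power of $n$ when $C_0$ is large. Choose $C_0$ so that the sum of these probabilities over the net is $O(n^{-4})$. Let $\mathcal E_n$ be the intersection of these sets with $\{\max_i\|X_i\|\le n\}$. The first assertion follows.

Fix $\theta,\theta'$ in the net, and let $H=n^{-1}\sum a_i\langle A\Delta_{i,\theta},\Delta_{i,\theta'}\rangle$. Because $\kappa_\theta(x,x)=0$,
$$
\Delta_{1,\theta}=\frac1n\sum_{k\ge2}\{\kappa_\theta(X_1,X_k)-w_\theta(X_1)\}-\frac1nw_\theta(X_1).
$$
Conditioning on the first observation shows that $\mathrm EH$ equals the centering in the statement, up to $O(1/n)$.

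Consider two samples in $\mathcal G=\mathcal G_\theta\cap\mathcal G_{\theta'}$ that differ only on an index set $I$. For $i\notin I$, the change in $\Delta_{i,\theta}$ is at most $2/n$ times the sum of the kernel weights between $i$ and $I$ in the two samples. Summing over $i\notin I$ and using the symmetry of $K$ gives at most $4C_0|I|$. The same holds for $\theta'$. Since all the $\Delta_i$ are bounded on $\mathcal G$, the two values of $H$ differ by at most $C|I|/n$.

We now use the extension device of [5]. With $d_H$ the Hamming distance between samples, let
$$
\bar H(x)=\inf_{x'\in\mathcal G}\{H(x')+Cd_H(x,x')/n\}.
$$
This function is bounded, agrees with $H$ on $\mathcal G$, and changes by at most $C/n$ when one observation changes. As $|H|\le Cn^2$ everywhere, $|\mathrm E\bar H-\mathrm EH|=O(n^{-2})$. Apply (T3) to $\bar H$, take a union bound over pairs of net points, and extend to $\Theta_n$ by (8). ■

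The next lemma explains why no separate smoothness condition on the law of $\widetilde X$ given the index is needed.

**Lemma 6.** *Under Assumptions 1 and 2, for $\beta$ near $\beta_0$, $h\le1$ and all $u$,*
$$
\mathrm E\|w_\theta(X)-w(X)\|^2\le C(h^{2\alpha}+\|\delta\|^{\alpha/2}),\qquad\|\mathrm E\{m_u(X^\top\beta)w_\theta(X)\}\|\le Ch^{1+\gamma}.
$$

**Proof of Lemma 6.** Let $\pi_\beta(z)=\mathrm E\{\phi(X)\mid X^\top\beta=z\}f_\beta(z)$, so that $\|\pi_\beta\|\le f_\beta$. We first prove that, for $\beta$ near $\beta_0$,
$$
\int\|\pi_\beta(z+t)-\pi_\beta(z)\|^2dz\le C|t|^{2\alpha}. \tag{14}
$$
Let $\chi$ be the characteristic function of $X$. Apply Plancherel's identity in Assumption 2.3 and average over $t\in[0,2/R]$. For some $\eta_0>0$, all $\|\delta\|\le2\eta_0$ and all $R>0$, this gives
$$
\int_{|s|\ge R}|\chi(s\beta)|^2ds\le CR^{-2\alpha}. \tag{15}
$$
The Fourier transform of $\pi_\beta$ at $s$ is the element $v\mapsto\chi(s\beta+v)$ of $\mathbb H$. For $\|\delta\|\le\eta_0$ and $R\ge1$, consider
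$$
I_R=\int_{R\le|s|\le2R}\int|\chi(s\beta+v)|^2\,d\Lambda(v)\,ds .
$$
For a small fixed $\eta>0$, the region $\|v\|>\eta R$ contributes $O(R^{-2})$. On its complement, write
$$
s\beta+v=s'\{\beta+(0,y^\top)^\top\},\qquad s'=s+v_1,\quad y=(\widetilde v-v_1\widetilde\beta)/s',
$$
where a tilde removes the first component. There $R/2\le|s'|\le3R$ and $\|y\|\le\eta_0$. The change of variables from $(s,v)$ to $(s',v_1,y)$ has Jacobian at most $(3R)^{p-1}$. The density of $\Lambda$ is at most $C\exp\{-c_3(v_1^2+R^2\|y\|^2)\}$ for some $c_3>0$. Integrating first in $s'$ by (15), and then in $v_1$ and $y$, gives $I_R\le CR^{-2\alpha}$. Now sum over dyadic $R$ with the weights $\min(R^2t^2,1)$, and use $|\chi|\le1$ for $|s|\le1$. Since $\alpha<1$, Plancherel's identity yields (14).

We have
$$
w_\theta(x)=\phi(x)(K_h*f_\beta)(x^\top\beta)-(K_h*\pi_\beta)(x^\top\beta).
$$
Define $w_{\beta,0}$ by omitting the convolutions, so that $w=w_{\beta_0,0}$. Since $f_\beta$ is bounded, (14) and Assumption 2.3 give $\mathrm E\|w_{\beta,h}(X)-w_{\beta,0}(X)\|^2\le Ch^{2\alpha}$. For any bandwidth $\ell$, we also have
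$$
\|w_{\beta,\ell}(x)-w_{\beta_0,\ell}(x)\|\le C\min\{1,\ell^{-2}\|\delta\|(1+\|x\|)\}.
$$
The mean square of this difference is thus at most $C\ell^{-2}\|\delta\|$. The triangle inequality with $\ell=\|\delta\|^{1/4}$ proves the first bound.

For the second bound, symmetry gives
$$
\mathrm E\{m_u(X^\top\beta)w_\theta(X)\}=\frac12\iint\{m_u(z)-m_u(z+t)\}\{\pi_\beta(z)f_\beta(z+t)-\pi_\beta(z+t)f_\beta(z)\}K_h(t)\,dz\,dt .
$$
The first factor is at most $L|t|$. By the Cauchy–Schwarz inequality, (14) and Assumption 2.3, the norm of the second has integral in $z$ at most $C|t|^\alpha$. This gives $Ch^{1+\alpha}$. When $\gamma=1$, write the same expectation as
$$
\int\pi_\beta(z)\int\{m_u(z)-m_u(z+t)\}f_\beta(z+t)K_h(t)\,dt\,dz .
$$
The factor multiplying $K_h(t)$ in the inner integral is $-m_u'(z)f_\beta(z)t+O(t^2)$, uniformly. As $K$ is symmetric, the result is $O(h^2)$. ■

**Lemma 7.** *Under the conditions of Proposition 2(ii), let $U_{n,u}(\theta)=n^{-1/2}\sum_i\varepsilon_{u,i}\Delta_{i,\theta}$, and define $R_{n,u}$ by*
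$$
\sqrt n\,G_{n,u}(\theta)=W_{n,u}+\sqrt n\,D_u\delta+U_{n,u}(\theta)+R_{n,u}(\theta).
$$
*Then, for every sequence $\eta_n\to0$,*
$$
\sup_{\theta\in\Theta_n}\|U_n(\theta)\|_n=O_{\mathbb P}\Big\{\Big(\frac{\ln n}{n\underline h_n}\Big)^{1/2}\Big\}+o_{\mathbb P}(1),\qquad
\sup_{\theta\in\Theta_n,\ \|\delta\|\le\eta_n}\frac{\|R_n(\theta)\|_n}{1+\sqrt n\|\delta\|}=o_{\mathbb P}(1).
$$

**Proof of Lemma 7.** Eventually $\overline h_n\le n^{-1/4}$. By Lemma 1, $R_{n,u}=R^{(1)}+R^{(2)}+R^{(3)}$, where
$$
R^{(1)}=\frac1{\sqrt n}\sum_i\varepsilon_{u,i}\{w_\theta(X_i)-w(X_i)\},\qquad R^{(2)}=\frac1{\sqrt n}\sum_im_u(X_i^\top\beta)\widehat w_{i,\theta},
$$
$$
R^{(3)}=-\frac1{\sqrt n}\sum_i\{m_u(X_i^\top\beta)-m_u(Z_i)\}\widehat w_{i,\theta}-\sqrt n\,D_u\delta .
$$

*The terms $U_n$ and $R^{(1)}$.* Let $M_n=n^{\alpha/24}$ and $e_i=\bar\varepsilon_i\mathbf 1(\bar\varepsilon_i\le M_n)$. Let $b_{ij}$, $j\le n^C$, be vectors that depend only on the covariates and are uniformly bounded on $\mathcal E_n$. Then
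$$
\mathrm E\Big[\mathbf 1_{\mathcal E_n}\int\max_j\Big\|\frac1{\sqrt n}\sum_i\varepsilon_{u,i}b_{ij}\Big\|^2d\mu_n(u)\Big]\le C\ln n\;\mathrm E\Big[\mathbf 1_{\mathcal E_n}\max_j\frac1n\sum_ie_i^2\|b_{ij}\|^2\Big]+o(1). \tag{16}
$$
To see this, condition on the covariates, symmetrize with random signs [15, Lemma 6.3], and apply (T2). The errors exceeding $M_n$ contribute at most $C\ln n\,\mathrm E\{\bar\varepsilon^2\mathbf 1(\bar\varepsilon>M_n)\}$, which tends to zero by Assumption 2.2. In case (L) with $u=Y_l$, condition also on $Y_l$ and remove the $l$th term, which is $O(n^{-1/2})$.

Take $b_{ij}=\Delta_{i,\theta}$, with $\theta$ in the net. By Lemma 5 with $a_i=e_i^2/M_n^2$, the right side of (16) is at most $C\ln n/(n\underline h_n)+CM_n^2\rho_n\ln n+o(1)$. The middle term tends to zero, and the claim on $U_n$ follows.

Next take $b_{ij}=w_\theta(X_i)-w(X_i)$. By Lemma 6 and (T1), for small $\eta$ and with the maximum taken over the net,
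$$
\mathrm E\max_{\|\delta\|\le\eta}\frac1n\sum_i\|w_\theta(X_i)-w(X_i)\|^2\le C(\overline h_n^{\,2\alpha}+\eta^{\alpha/2}+\rho_n). \tag{17}
$$
For $\eta=2n^{-1/3}$ this is $O(n^{-\alpha/6})$. Since $M_n^2n^{-\alpha/6}\ln n\to0$, (16) shows that $\|R^{(1)}\|_n=o_{\mathbb P}(1)$ uniformly for $\|\delta\|\le n^{-1/3}$. For larger $\delta$, (16) gives the uniform bound $O_{\mathbb P}(\sqrt{\ln n})$, while $\sqrt n\|\delta\|\ge n^{1/6}$.

*The term $R^{(2)}$.* The quantity $n^{-1/2}R^{(2)}$ is $(n-1)/(2n)$ times the U-statistic with symmetric kernel
$$
\{m_u(x^\top\beta)-m_u(x'^\top\beta)\}\kappa_\theta(x,x').
$$
Its mean is $O(h^{1+\gamma})$ by Lemma 6. Its norm is at most $2L|s|K(s)$, where $s=(x-x')^\top\beta/h$. This is bounded, because a Lipschitz density satisfies $s^2K^2(s)\le C\int y^2K(y)dy$. Its second moment is $O(h)$, since $(X_1-X_2)^\top\beta$ has a bounded density.

A U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms [10]. By Jensen's inequality, the bound (T1) for such means applies to it. Leaving out changes it by $O(1/n)$. Uniformly in $u\in\operatorname{supp}\mu_n$, $h\in\mathcal H_n$ and $\|\delta\|\le\eta_n$, we obtain
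$$
\|R^{(2)}\|=O_{\mathbb P}\{\sqrt n\,\overline h_n^{\,1+\gamma}+(\overline h_n\ln n)^{1/2}+n^{-1/2}\ln n\}=o_{\mathbb P}(1).
$$

*The term $R^{(3)}$.* Put
$$
\zeta_{n,u}(X)=\sup_{0<\|\delta\|\le\eta_n}\frac{|m_u(Z+\widetilde X^\top\delta)-m_u(Z)-m_u'(Z)\widetilde X^\top\delta|}{\|\delta\|}\le2L\|X\|.
$$
For each $u$ this tends to zero almost surely, because $m_u$ is differentiable almost everywhere and $Z$ has a density. On $\mathcal E_n$ and for $\|\delta\|\le\eta_n$, the norm of $R^{(3)}$ is at most $\sqrt n\|\delta\|$ times
$$
\frac Cn\sum_i\zeta_{n,u}(X_i)+\Big\|\frac1n\sum_im_u'(Z_i)w(X_i)\widetilde X_i^\top+D_u\Big\|+\sup_{h,\,\|\delta\|\le\eta_n}\frac Ln\sum_i\|X_i\|\,\|\widehat w_{i,\theta}-w(X_i)\|.
$$
This expression is at most $C(1+n^{-1}\sum\|X_i\|)=O_{\mathbb P}(1)$, uniformly in $u$. It is therefore enough to show that its $\mu_n$-integral is $o_{\mathbb P}(1)$.

For fixed $u$, the means of the first two terms are uniformly bounded. They tend to zero, by dominated convergence and by the $L^1$ law of large numbers, respectively. Dominated convergence in $u$ then handles their integrals, since leaving out costs $O(1/n)$ in mean. For any $M$, the third term is at most
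$$
\frac Cn\sum_i\|X_i\|\mathbf 1(\|X_i\|>M)+LM\sup_{h,\,\|\delta\|\le\eta_n}\Big\{\frac1n\sum_i\|\widehat w_{i,\theta}-w(X_i)\|^2\Big\}^{1/2}.
$$
The supremum is $o_{\mathbb P}(1)$ by Lemma 5 and (17). Letting $M\to\infty$ finishes the proof. ■
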